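# The Cross-Entropy Algorithm with Maximum-Entropy Sampling on Minimum Spanning Trees: Failure under Exact Ranking, Success with Strong Noise or Margins

Claude

*Autonomous unpublished manuscript*

Abstract—**This article studies the stochastic runtime of the cross-entropy (CE) algorithm on the minimum spanning tree problem. The algorithm samples from the maximum-entropy distribution with the current edge probabilities.**

We construct planar multigraphs of size polynomial in $n$ on which tuning does not help. For every sample size $N\in[n,2^n]$, every elite size up to $N/2$ and every smoothing parameter in $[2^{-n},1]$, there are edge weights in $\{1,\dots,5\}$ for which CE, with overwhelming probability, never samples a minimum spanning tree. With larger weights it misses any prescribed approximation ratio. For large populations, the failure comes from the nonlinearity of ranking rather than from genetic drift.

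Two changes remove the failure on every matroid. If Gaussian noise is added to the fitness, and the noise level and the elite size are sufficiently large polynomials, then CE finds an optimum in time polynomial in the problem size and the largest integer weight. If the samples are instead perturbed by rare bit flips, a form of margins, then polynomial time suffices for arbitrary real weights. Both results assume an inverse-polynomial or larger smoothing parameter, a sufficiently large polynomial sample size, and an elite of at most half the sample.

Index Terms—**Cross-entropy algorithm, minimum spanning tree, matroids, stochastic runtime analysis, noisy optimization.**

## I. Introduction

The cross-entropy (CE) algorithm [1] searches for good solutions by adapting a probability distribution, called the *model*. In each iteration it draws $N$ solutions, selects the best $M$ as the *elite*, and moves the model towards the elite by a step of size $\rho$, the *smoothing parameter*. Its *runtime* is the number of solutions evaluated until an optimum appears. A probability is *overwhelming* if its complement is exponentially small in a power of the problem size.

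Wu, Kolonko and Möhring [2] proved that CE solves OneMax and LeadingOnes in polynomial time with overwhelming probability, once $N$ and $M$ are large enough. They also showed that *margins*, which keep the sampling probabilities away from 0 and 1, improve their bound for LeadingOnes by a linear factor. They asked for an analysis on combinatorial problems, in particular minimum spanning trees (MST) and shortest paths.

Later work sharpened the bounds for pseudo-Boolean test functions [3], [4] and treated structured instances of the traveling salesman problem [5]. Doerr and Zheng [6] determined how large a population must be to suppress genetic drift, the random loss of alternatives. These results suggest that margins protect small populations and that large populations can do without them.

MST is a natural test of this view, since it has no suboptimal local optima under edge exchanges. Neumann and Wegener [7] proved polynomial bounds for randomized local search and the (1+1) EA. Reichel and Skutella [8], [9] extended them to matroids and removed the dependence on the weights. Neumann and Witt [10] analyzed the ant algorithm 1-ANT with bounded pheromones. All these algorithms follow one best-so-far solution. We know of no runtime result on MST for an algorithm that learns its model from a large elite.

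There are also theoretical reasons to expect CE to succeed. With an infinite population, truncation selection reaches the optimum if the selected distribution is reproduced exactly [11]. If the fitness is linear in the statistics of an exponential family, Boltzmann selection and the natural gradient of the mean fitness both follow the Gibbs distributions to the optimum [12], [13]. Construction procedures that distort the learned probabilities can mislead ant algorithms [14], but the model studied here reproduces them exactly.

Our first results show that CE fails nevertheless. Proposition 1 gives an example on four vertices with an infinite population and a suitable initial model. Theorem 1 starts from the uniform distribution. On a fixed graph of size polynomial in $n$, it supplies bad weights for every choice of $n\le N\le 2^n$, $M\le N/2$ and $\rho\ge 2^{-n}$.

Theorem 2 shows that CE succeeds when its information is made worse. Under sufficiently strong Gaussian noise, and with a sufficiently large elite, it solves every matroid in pseudo-polynomial time without margins. Model-based algorithms are known to tolerate strong noise on unconstrained linear functions [15], [16], and noise is known to help on deceptive and flat functions [17]. Here it turns failure into polynomial runtime on a problem that the greedy algorithm solves. The main tool is a stability inequality for Gibbs distributions on matroids (Lemma 4).

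Theorem 3 shows that margins, implemented as rare bit flips, also repair the algorithm, with a bound independent of the weights. Thus the gain from margins, which is a linear factor in the bounds of [2], becomes superpolynomial on MST.

Section II defines the algorithm, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. The Algorithm

Let $S\subseteq\{0,1\}^m$, $m\ge2$, be the set of spanning trees of a connected multigraph with $m$ edges or, more generally, the set of bases of a matroid. We identify sets with their incidence vectors. The task is to minimize $w(x)=\sum_e w_ex_e$ over $S$, and OPT denotes the minimum.

Conditioning a product distribution on $S$ gives a *Gibbs distribution*
$$P_\theta(x)=\exp(\theta\cdot x-\psi(\theta)),\qquad x\in S,\quad \theta\in\mathbb R^m,$$
where $\psi$ normalizes. For $\Pi$ in the convex hull of $S$, let $P[\Pi]$ be the distribution on $S$ of largest entropy among those with mean $\Pi$.

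We use the following standard facts [18]. The map $\Pi\mapsto P[\Pi]$ is continuous. In the relative interior of the hull, $P[\Pi]$ is a Gibbs distribution. Consequently, different blocks of a graph are independent under every $P[\Pi]$.

Write $D$ for the Kullback–Leibler divergence and Ent for entropy. If $Q$ has mean $\Pi$, then $D(Q\|P_\theta)=\psi(\theta)-\theta\cdot\Pi-\mathrm{Ent}(Q)$. Hence
$$D(P[\Pi]\,\|\,P_\theta)\le D(Q\,\|\,P_\theta).\tag{1}$$

**Algorithm 1 (CE).** Let $\Pi_0$ be the mean of the uniform distribution on $S$. For $t=0,1,\dots$:

1. Draw $N$ independent samples from $P[\Pi_t]$.
2. Select the $M$ samples of least weight, breaking ties by index. Let $W_t$ be their mean.
3. Set
$$\Pi_{t+1}=(1-\rho)\Pi_t+\rho W_t.\tag{2}$$

For $S=\{0,1\}^m$ this is the algorithm of [2]. In general, consider the mixture of the old model and the empirical elite distribution with coefficients $1-\rho$ and $\rho$. Among Gibbs distributions and their limits, $P[\Pi_{t+1}]$ has the least cross entropy relative to this mixture. Algorithm 1 therefore applies the defining rule of CE, with smoothing in the expectation parameters as in [19]. For spanning trees the model can be approximated efficiently [20]. We assume exact sampling and count only fitness evaluations.

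We consider two variants.

- **CE with noise $\sigma$** ranks each sample $X$ by $w(X)+\sigma Z$, where $Z$ is a fresh standard normal variable.
- **CE with margins** flips each bit of each sample independently with probability $\delta=1/(4m)$ before Step 2, and undoes the flips if the result is infeasible. On $\{0,1\}^m$ this replaces a sampling probability $p$ by $\delta+(1-2\delta)p\in[\delta,1-\delta]$. It is an affine counterpart of the clipping in [2].

Let $\tau$ be the first iteration in which an optimum is sampled. The runtime is at most $N(\tau+1)$.

## III. Main Results

### A. Failure with an infinite population

In the *infinite-population* algorithm with elite fraction $\gamma$, the vector $W_t$ is the mean of the lightest $\gamma$-fraction of $P[\Pi_t]$, with ties split proportionally.

**Proposition 1.** *Let $0<\gamma\le1/2$ and $0<\rho<1$. On the complete graph $K_4$ there are weights in $\{1,\dots,5\}$ and an initial Gibbs distribution for which, in the infinite-population algorithm, the probability of the minimum spanning trees tends to 0.*

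The mechanism is as follows. Near a given tree, selection rejects all harmful exchanges alike, however much harm they do. But the probabilities of different exchanges are tied together by product identities. Reducing the harmful ones at equal rates can force the model to reduce a useful one even faster.

### B. Failure for finite populations

**Theorem 1.** *There are connected planar multigraphs $G_n$ with $n^{O(1)}$ edges such that the following holds for all large $n$. Let*
$$n\le N\le2^n,\qquad 1\le M\le N/2,\qquad 2^{-n}\le\rho\le1,$$
*and let $H\ge1$ be an integer. Then there are weights in $\{1,\dots,H+4\}$ such that*

a) *some minimum spanning tree uses only edges of weight at most 2;*

b) *with probability $1-2^{-\Omega(n)}$, every tree that Algorithm 1 ever samples has weight at least $\mathrm{OPT}+H$.*

*The implied constants are absolute.*

For $H=1$ we get $\tau=\infty$ with overwhelming probability, so polynomially many restarts do not help. By a), OPT is bounded independently of $H$. Large $H$ therefore rules out every approximation ratio that depends only on the size of the graph. The weights depend on the parameters, but the graph does not.

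The proof uses the loss of rare edges only when $M/\rho$ is below a fixed polynomial. Above it, sampling errors are negligible and the mechanism of Proposition 1 causes the failure.

### C. Stochastic runtime with noise

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $S$ be the set of bases of a matroid, with integer weights in $[0,w_{\max}]$, $w_{\max}\ge1$. Let $0<\rho\le1$, $M\le N/2$, and*
$$\sigma\ge Cm^9w_{\max}^2\ln(N/M)/\rho,\qquad M\ge\sigma^5.$$
*Then CE with noise $\sigma$, without margins, satisfies $\tau=O(\sigma\ln m/\rho)$ with probability $1-e^{-\Omega(\sigma)}$.*

With $N=2M$ and the smallest admissible $\sigma$ and $M$, the runtime is polynomial in $m$, $w_{\max}$ and $1/\rho$. This covers the instances of Theorem 1 with polynomial $H$. The user may add the noise deliberately.

Strong noise makes the selection probability almost linear in the weight, so the model almost follows the Gibbs distributions $P_{-\beta w}$ with increasing $\beta$. These distributions can come exponentially close to the boundary of the polytope, where polynomially many samples cannot determine $\theta$. We show that on a matroid the relevant probability ratios remain stable even there.

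### D. Stochastic runtime with margins

**Theorem 3.** *Let $S$ be the set of bases of a matroid, $N\ge8$, $1\le M\le N/2$ and $0<\rho\le1$. For integer weights with $|w_e|\le w_{\max}$ and every integer $T\ge0$, CE with margins satisfies*
$$\mathbf P(\tau>T)\le(T+1)e^{-N/21}+m\,w_{\max}\,e^{-\rho T/(400m^2)}.$$
*For arbitrary real weights the same bound holds with $m!$ in place of $w_{\max}$.*

In particular, if $N\ge C(m+\ln(1/\rho))$ for a suitable constant $C$, then $\tau=O(m^3\ln m/\rho)$ with probability at least $1-e^{-m}$.

Neither positive theorem extends to single-pair shortest paths, because these contain the familiar needle problem. Join two vertices by a directed path of $n$ edges of weight 1, and by a separate chain of $n$ pairs of parallel edges of weight 2. The optimal path initially has probability below $2^{-n}$. By (2), this probability cannot grow before the path is sampled. Bit flips create it from another path with probability at most $\delta^n$. In all three versions of CE, the first $k$ samples therefore contain it with probability at most $k2^{1-n}$.

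## IV. Conclusion

For CE with maximum-entropy sampling, large samples and careful smoothing do not suffice to solve MST anywhere in the parameter range of Theorem 1. Strong noise with a large elite suffices, and so do margins in the form of bit flips. Both repairs work on all matroids.

The exponents in Theorems 1 and 2 are large, and we have not optimized them. The least noise level that guarantees success remains open. Our results also do not cover other tree samplers, or bit strings with a penalty for infeasibility.

## Appendix

### Wheels and the proof of Proposition 1

A *wheel* has a hub, rim vertices $0,\dots,\ell-1$ taken modulo $\ell$, spokes $f_i$ from the hub to $i$, and rim edges $e_i=\{i,i+1\}$. Each edge may be replaced by a bundle of parallel edges of equal weight.

Orient a spanning tree towards the hub. It contains *link* $2i$ if vertex $i$ leaves through $e_i$, and link $2i+1$ if vertex $i+1$ leaves through $e_i$. The possible link sets are the subsets of $\mathbb Z_{2\ell}$ with fewer than $\ell$ elements, no two of them consecutive.

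The *loss* of a link is the weight of its rim edge minus the weight of the spoke it replaces. The weight of a tree is the weight of the all-spoke tree plus the losses of its links. In our instances only link 0 has negative loss, and we call it the *key*. The other links are *lossy* or *neutral*, according as their loss is positive or zero.

Let $y_j$ indicate link $j$. The sum $y_{2i}+y_{2i+1}$ indicates that $e_i$ is used, and $y_{2i-1}+y_{2i}$ indicates that $f_i$ is not. Taking alternating sums shows that
$$c_j=y_j-(-1)^jy_0\qquad(1\le j<2\ell)$$
is an affine function of the tree. Hence $c_j(\Pi_t)$ obeys the update (2).

For a model $P[\Pi]$, let $a_j$ be the probability of link $j$ and $p$ the probability of having no link. Abbreviating $c_j(\Pi)$ to $c_j$, we have $c_j=a_j+a_0$ for odd $j$ and $c_j=a_j-a_0$ for even $j$.

Under $P_\theta$, the probability of a link set is proportional to the product of its *activities* $\zeta_j$. Here $\zeta_j$ is the sum of $e^{\theta_e}$ over the rim bundle of link $j$, divided by the same sum over its spoke bundle. Thus
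$$\prod_{j\text{ even}}\zeta_j=\prod_{j\text{ odd}}\zeta_j,\qquad p\zeta_j\le a_j\le\zeta_j.\tag{3}$$
The lower bound counts the link set $\{j\}$. The upper bound follows by deleting link $j$. Consequently, whenever the denominators are positive,
$$a_0\le p^{-\ell}\,\frac{\prod_{j\text{ odd}}c_j}{\prod_{j\text{ even},\,j\ne0}c_j},\qquad \mathbf P(\text{link set}=\{j\})\ge p\,a_j.\tag{4}$$
By continuity, (4) holds for every $P[\Pi]$.

*Proof of Proposition 1.* The graph $K_4$ is the wheel with $\ell=3$. Give $f_0,f_1,f_2$ the weights $4,2,1$ and $e_0,e_1,e_2$ the weights $3,2,5$. Link 2 is neutral, links $1,3,4,5$ are lossy, and every optimum contains the key.

Start with activity $\varepsilon$ on the lossy links, $\zeta_2=1/10$ and $\zeta_0=10\varepsilon^2$. These values satisfy the identity in (3), so some $\theta$ realizes them. Put $\varphi_t=(1-\rho)^t$. For small $\varepsilon$ we claim that, for all $t$,
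$$\varepsilon/2\le c_j/\varphi_t\le2\varepsilon\quad(j\text{ lossy}),\qquad 1/20\le c_2\le1/5.$$
By (3) this holds with room to spare at $t=0$. Constants below may depend on $\gamma$ and $\rho$.

If the claim holds at time $t$, then $a_0\le c_1=O(\varepsilon\varphi_t)$ and $p\ge1/2$. So (4) gives $a_0=O(\varepsilon^2\varphi_t^2)$. Trees with neither a key nor a lossy link have equal weight and total probability $1-O(\varepsilon\varphi_t)\ge\gamma$. They fill the elite, apart from a fraction at most $a_0/\gamma$ that contains the key.

In this step, $c_j/\varphi_t$ therefore changes by $O(\varepsilon^2\varphi_t)$ for lossy $j$, and $c_2$ changes by $O(\varepsilon\varphi_t)$. These changes sum over $t$ to $O(\varepsilon^2)$ and $O(\varepsilon)$, respectively. The claim follows by induction, and hence $a_0\to0$. ∎

### The proof of Theorem 1

Put $\ell=2n^5$ and $\gamma=M/N$. The graph $G_n$ consists of the following blocks, glued at one vertex.

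- There are $n$ wheels with $\ell$ rim vertices. The bundle $e_0$ has one edge and every other rim bundle has $\ell^2$. The bundle $f_1$ has $\ell^4$ edges and every other spoke bundle has $\ell^6$.
- There are $n$ *pairs* of parallel edges.
- There is one bundle of 1000 parallel edges, the *mask*.
- There are $R=\ell^{13}$ *large bundles* of $R$ parallel edges each.

Unspecified weights equal 1. An edge of weight 1 outside the wheels is *light*. We write "w.o.p." for "with probability $1-2^{-\Omega(n)}$". All estimates are uniform in $N,M,\rho,H$.

Under the uniform distribution, the activities in each wheel are
$$z_0=\ell^{-6},\qquad z_2=\ell^{-2},\qquad z_j=\ell^{-4}\quad(j\ne0,2).$$

For Lemmas 1–3, assume $M/\rho\ge\ell^{12}$ and use the following weights. In each wheel, $w(f_i)=w(e_i)=2$ for even $i$, and $w(f_i)=1$, $w(e_i)=3$ for odd $i$, except that
$$w(f_0)=w(e_{\ell-1})=H+2.$$
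The key then has loss $-H$. The neutral links are $2\ell-1$ and the nonzero multiples of 4. The remaining $\ell-1$ odd links and $\ell/2$ even links have losses in $[1,H+1]$.

We make $J\le n$ pairs *active*, with weights 1 and $H+4$. The mask edges have weight 1 or $H+3$, and at least one is light. The number $J$ and the number of light mask edges are chosen later. Part a) of the theorem holds, and a tree that lacks one of the $n$ keys has weight at least $\mathrm{OPT}+H$.

A tree is *clean* if it has no key, no lossy link, and only light edges outside the wheels. The clean trees are exactly the lightest trees without keys.

The *excess* of a tree is its weight minus that of a tree with no links, light edges in all pairs, and a heaviest edge of the mask. A tree is *dangerous* if it has a key and excess at most 0. If at least $M$ samples are clean, every elite sample is clean or dangerous.

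For $0\le\varphi\le1$, call a model *$\varphi$-regular* if in every wheel
$$|c_j-\varphi z_j|\le\varphi z_j/\ell\quad(j\text{ lossy}),\qquad |c_j-z_j|\le z_j/\ell\quad(j\text{ neutral}).$$
It is *strictly* $\varphi$-regular if this holds with half the tolerances. By (3), $c_j(\Pi_0)=z_j(1+O(\ell^{-2}))$, so the initial model is strictly 1-regular.

**Lemma 1.** *In a $\varphi$-regular model, each wheel satisfies*

a) $p=1-O(\ell^{-2})$ *and* $a_0=O(\ell^{-6}\varphi^{\ell/2-1})$;

b) *the probability $b_j$ of a neutral link $j$, given that the wheel has no key and no lossy link, is $c_j+O(\ell^{-6})$.*

*If, in addition, the light edge of every active pair has probability within $1/(2n)$ of $1/2$, then*

c) *a sample is dangerous with probability $O(2^{-J}n^2\ell^{-6})$.*

*Proof.* a) We have $a_0\le c_1\le2\varphi\ell^{-4}$ and $a_j\le c_j+a_0$. Thus $1-p\le\sum_ja_j=O(\ell^{-2})$. If $\varphi=0$, then $a_0=0$. Otherwise apply (4). The factor $p^{-\ell}$ and the tolerances contribute $O(1)$. The $z_j$ contribute $z_0$ by (3), and the exponent of $\varphi$ is $(\ell-1)-\ell/2$.

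b) By (4), $pa_j\le b_j\le a_j/p$. Also $|a_j-c_j|=a_0$ and $c_j\le2\ell^{-4}$. Now use a).

c) A dangerous tree with $k$ keys has at most $k$ heavy pair edges, since $(k+1)(H+3)>kH+H+2$. The probability of at most $k$ heavy pair edges is $O(2^{-J}(3n)^k)$. Independently, the probability of $k$ keys is at most $(O(n\ell^{-6}))^k$. Sum over $k\ge1$. □

**Lemma 2.** *Consider at most $4n/\rho$ consecutive iterations from a fixed starting time. W.o.p. the following holds for as long as each of them has a regular model and at least $M$ clean samples. The total change of every neutral $c_j$ is at most $o(\ell^{-5})+3\rho K/M$ in absolute value, where $K$ counts the dangerous samples in these iterations so far.*

*Proof.* An elite sample $X$ contributes $(\rho/M)(c_j(X)-c_j(\Pi_t))$ to the change. A dangerous sample contributes at most $3\rho/M$ in absolute value.

In each iteration, first reveal the keys, the lossy links and the edges outside the wheels in all samples. This determines the elite. Given this information, the values $c_j(X)=y_j(X)$ of the clean elite samples are independent Bernoulli variables with mean $b_j$.

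By Lemma 1 b), the terms $(\rho/M)(b_j-c_j(\Pi_t))$ sum to $O(n\ell^{-6})$. The terms $(\rho/M)(y_j(X)-b_j)$ are martingale differences. There are at most $4nM/\rho$ of them, each bounded by $\rho/M$. By the maximal Azuma inequality, a partial sum exceeds $\ell^{-5}/n$ in absolute value with probability at most $2\exp(-\ell^2/(8n^3))$. Take a union bound over the links. □

The next lemma shows that a slight uniform reduction of the lossy links removes the keys permanently. Let $\pi_t$ be the probability that a sample in iteration $t$ has only light edges outside the wheels.

**Lemma 3.** *Suppose that the model at time $t_0$ is strictly $\varphi$-regular with $\varphi\le e^{-1/n}$, and that*
$$\pi_{t_0}=1\qquad\text{or}\qquad N\pi_{t_0}\ge\max\{1.1M,\ n^2/4\}.\tag{5}$$
*Then w.o.p. no key is sampled in any iteration $t\ge t_0$.*

*Proof.* In a regular model a sample is clean with probability at least $\pi_t(1-O(n\ell^{-2}))$. If $\pi_t$ satisfies (5), it follows that
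$$\mathbf P(\text{fewer than }M\text{ clean samples})\le n^{-n}.\tag{6}$$
Indeed, for $\pi_t=1$ this probability is at most $2^N(O(n\ell^{-2}))^{N/2}$, and $N\ge n$. In the other case it is $e^{-\Omega(n^2)}$ by the Chernoff bound.

Put $t_1=t_0+\lceil3n/\rho\rceil$. As long as all elite samples are clean, each lossy $c_j$ is multiplied by $1-\rho$ per iteration, and $\pi_t$ does not decrease. By Lemma 2, the model then stays $\varphi(1-\rho)^{t-t_0}$-regular up to $t_1$. By Lemma 1 a), each sample has a key with probability at most $e^{-n^2}$.

There are at most $4n2^n$ iterations between $t_0$ and $t_1$, each with at most $2^n$ samples. A union bound over the first failure, using (6), shows that w.o.p. none of them contains a key and all their elite samples are clean.

For later times, consider the affine function
$$U=\#\{\text{heavy edges outside the wheels}\}+\sum_{\text{wheels}}\ \sum_{j\text{ lossy}}(c_j+c_1).$$
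It vanishes on clean trees and is at least 1 on all other trees. Also $U(\Pi_{t_0})=O(n)$, and $U(\Pi_t)$ is multiplied by $1-\rho$ whenever the elite is clean. Hence the probability that an unclean sample ever appears from $t_1$ on is at most
$$N\cdot O(n)\,e^{-3n}/\rho\le O(n)(4/e^3)^n.\qquad\square$$

*Proof of Theorem 1.* We distinguish three cases.

**Case 1: $M/\rho<\ell^{12}$.** In each large bundle, leave one edge light and give the others weight $H+1$. All remaining weights are 1. Call the light edge of a large bundle *fresh* until it has appeared in an elite sample.

At time $t$ a fresh edge has probability $(1-\rho)^t/R$. A sample therefore has $n$ or more fresh edges with probability at most $1/n!$. W.o.p. this never happens before $t_1=\lceil3n/\rho\rceil$. Then at most $nMt_1\le4n^2\ell^{12}<R-n$ edges have ceased to be fresh by time $t_1$, and every sample so far has missed a light edge.

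The probability that a fresh edge is sampled from $t_1$ on is at most $Ne^{-3n}/\rho=2^{-\Omega(n)}$. So w.o.p. every sample has weight at least $\mathrm{OPT}+H$.

**Case 2: $M/\rho\ge\ell^{12}$ and $\rho\le1/4$.** Make all mask edges light. Let $J$ be the largest nonnegative integer with $2^{-J}\ge n^2\gamma$, or 0 if there is none. Then $J\le n$ and $2^{-J}\le2n^2\gamma$. Put $t_0=\lceil1/(n\rho)\rceil\le1/\rho$.

For $t<t_0$, the light edge of each active pair has probability within $1/(2n)$ of $1/2$, by (2). Hence $\pi_t\ge2^{-J}/4$, with $\pi_t=1$ if $J=0$. Thus $\pi_t$ satisfies (5).

Stop the process at $t_0$ or when the model ceases to be $(1-\rho)^t$-regular. By (6), w.o.p. every iteration before the stop has at least $M$ clean samples. By Lemma 1 c), the number $K$ of dangerous samples is dominated by a binomial variable with mean
$$O(Nt_0\gamma n^4\ell^{-6})=O\big((M/\rho)\,\ell^{-5}/n\big).$$
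Since $M/\rho\ge\ell^{12}$, the Chernoff bound gives $\rho K/M\le\ell^{-5}/\sqrt n$ w.o.p.

Each lossy $c_j(\Pi_t)$ differs from $(1-\rho)^tc_j(\Pi_0)$ by at most $2\rho K/M$, and $(1-\rho)^t\ge1/2$ for $t\le t_0$. Lemma 2 controls the neutral links. As $z_j\ge\ell^{-4}$ for $j\ne0$, the model w.o.p. remains strictly $(1-\rho)^t$-regular through time $t_0$.

At time $t_0$, the light edge of each active pair has probability at least $1/2-\rho K/M$, so (5) still holds. Moreover $(1-\rho)^{t_0}\le e^{-1/n}$. By Lemma 3, w.o.p. no key is sampled from $t_0$ on. Before $t_0$ there are at most $4^n$ samples, and each contains all $n$ keys with probability at most $(O(\ell^{-6}))^n$. This proves b).

**Case 3: $M/\rho\ge\ell^{12}$ and $\rho>1/4$.** Now $M\ge\ell^{12}/4$. The mask is used to let a fixed fraction of the lossy links survive the first selection.

Choose $J$ with $2\gamma\le2^{-J}<4\gamma$. Choose the fraction $b$ of light mask edges so that
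$$\kappa:=2^{-J}b/\gamma\in[0.9,0.91].$$
This is possible because $b$ can be varied in steps of $1/1000$. Note that $b\ge0.225$ and $\kappa\ge2b$.

Consider iteration 0. All counts below are controlled w.o.p. by Chernoff bounds. By Lemma 1 c), at most $M\ell^{-5}/n$ samples are dangerous. A sample without keys has negative excess only if all its edges outside the wheels are light, which has probability $\kappa\gamma$. Hence fewer than $M$ samples have negative excess.

On the other hand, a sample has light pair edges and no links with probability at least $(2-o(1))\gamma$. So more than $M$ samples have excess at most 0. The elite thus contains every sample of negative excess and no sample of positive excess.

Fix a lossy link $j$ of one wheel. A sample whose edges outside the wheels are light, and whose only link is $j$, has excess at most $(H+1)-(H+2)<0$. It is therefore selected. Conversely, an elite sample with link $j$ is dangerous or has only light edges outside the wheels. By (3), these two observations give
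$$c_j(W_0)=\kappa z_j(1+o(1/\ell)).$$
Here the relevant counts have means $\Omega(\ell^8)$, so their relative deviations are w.o.p. at most $\ell^{-2}$.

In particular, all but $O(M\ell^{-2})$ elite samples have no key and no lossy link in a given wheel. Condition as in Lemma 2. Each of these samples contains a given neutral link $j$ with probability $z_j(1+O(\ell^{-2}))$. Every other elite sample contains it with probability at most $z_j$, by deletion of the link. Therefore $c_j(W_0)=z_j(1+o(1/\ell))$ for neutral $j$.

The model at time 1 is thus strictly $\varphi$-regular with $\varphi=1-\rho+\rho\kappa\le0.98$. All elite samples that are not dangerous have light pair edges, and a fraction at least $\kappa-o(1)$ of the elite has a light mask edge. Hence
$$\pi_1\ge2^{-J}\big((1-\rho)b+\rho\kappa-o(1)\big)\ge1.24\cdot2^{-J}b>1.1\gamma.$$
Lemma 3 applies with $t_0=1$. As in Case 2, w.o.p. no sample of iteration 0 contains all keys. ∎

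### The proof of Theorem 2

An *exchange* of a base $B$ is a pair $(e,f)$ with $e\notin B$, $f\in B$ and $B+e-f\in S$. Its *ratio* is
$$r_{ef}(\theta)=\exp(\theta_e-\theta_f)=P_\theta(B+e-f)/P_\theta(B).$$
We use three standard facts about matroids [21], [22].

- **(M1)** For every base, the graph formed by its exchanges has the same components as the matroid. Two elements in a common circuit of a minor lie in the same component.
- **(M2)** For bases $X,B$ and $e\in X\setminus B$, there is $f\in B\setminus X$ such that $X-e+f$ and $B+e-f$ are both bases.
- **(M3)** For bases $X,B$, there is a perfect matching between $B\setminus X$ and $X\setminus B$ consisting of exchanges of $X$.

The next lemma controls ratios at a fixed base, even if that base has exponentially small probability.

**Lemma 4.** *Suppose that all exchanges of $B$ have ratio at most $1+1/m$ under $\theta$. Let $(e,f)$ be one of them, let $\theta'$ be arbitrary, and put $\Delta=|\ln r_{ef}(\theta')-\ln r_{ef}(\theta)|$. Then*
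$$r_{ef}(\theta)\min\{1,\Delta^2\}\le6144\,m^8\,D(P_\theta\|P_{\theta'}).$$

*Proof.* Denote the matroid by $\mathcal M$ and put $u=\theta+\mathbf 1_B/m$. Every exchange $(i,j)$ of $B$ has $u_i\le u_j$. Define
$$A=\{i:u_i>u_f\},\qquad F=\{i:u_i\ge u_e\}.$$
Then $B\cap A$ spans $A$ and $B\cap F$ spans $F$. So $B\cap(F\setminus A)$ is a base of the minor $\mathcal M_0=(\mathcal M|F)/A$, and $(e,f)$ is an exchange of it. Hence $e$ and $f$ lie in a common circuit of $\mathcal M_0$.

Put $\lambda=\ln(4m^2)$. Call a base $X$ *good* if none of its exchanges $(i,j)$ has $u_i-u_j>\lambda$. For each such pair, the map $X\mapsto X+i-j$ is injective and multiplies $P_\theta$ by at least $e^{\lambda-1/m}$. The good bases therefore have probability at least $1-m^2e^{1/m-\lambda}\ge1/2$.

Split the ground set into
$$I^+=\{i:u_i>u_f+\lambda\},\qquad I^-=\{i:u_i<u_e-\lambda\},$$
and the remainder $I$. Fix a good base $X$. Each element $i$ is spanned by $\{j\in X:u_j\ge u_i-\lambda\}$. Consequently $X\setminus I^-$ spans $F$, and $X\cap A$ spans $I^+$.

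Let $\mathcal M_X=(\mathcal M/(X\setminus I))|I$. For $Y\subseteq F\setminus A$, these two spanning properties give, in turn,
$$\begin{aligned}\operatorname{rk}\big(Y\cup(A\cap I)\cup(X\setminus I)\big)&=\operatorname{rk}\big(Y\cup(A\cap I)\cup(X\cap I^+)\big)+|X\cap I^-|\\&=\operatorname{rk}(Y\cup A)+|X\cap I^-|.\end{aligned}$$
Subtracting the same identity for $Y=\emptyset$ shows that $\mathcal M_0=(\mathcal M_X|(F\cap I))/(A\cap I)$. By (M1), applied to the base $X\cap I$ of $\mathcal M_X$, the elements $e$ and $f$ are joined by a path of exchanges of $X$ inside $I$.

Put $v=\theta'-\theta$, so that $\Delta=|v_e-v_f|$. Some exchange $(i,j)$ on this path has $|v_i-v_j|\ge\Delta/m$. For $X'=X+i-j$, the definition of $I$ gives
$$P_\theta(X')/P_\theta(X)\ge r_{ef}(\theta)\,e^{-2\lambda-2/m}\ge r_{ef}(\theta)/(48m^4).$$

Let $h=\sqrt{P_{\theta'}/P_\theta}$. Since $|\ln h(X)-\ln h(X')|\ge\Delta/(2m)$, one of $h(X),h(X')$ differs from 1 by at least $\min\{1,\Delta\}/(8m)$. Thus
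$$\sum_{Y\in\{X,X'\}}P_\theta(Y)(h(Y)-1)^2\ge P_\theta(X)\,\frac{r_{ef}(\theta)\min\{1,\Delta^2\}}{3072\,m^6}.$$
Sum over all good $X$. Each base occurs on the left at most $m^2$ times. The Hellinger inequality $\sum_YP_\theta(Y)(h(Y)-1)^2\le D(P_\theta\|P_{\theta'})$ finishes the proof. □

**Lemma 5.** *Let $\xi>0$. Suppose that $r_{ef}(\hat\theta)+\xi\le1+1/m$ for all exchanges of $B$, and that*
$$D(P_{\theta'}\|P_{\hat\theta})<\xi^2/(12288\,m^8).$$
*Then $r_{ef}(\theta')<r_{ef}(\hat\theta)+\xi$ for all exchanges of $B$.*

*Proof.* Put $\theta(s)=\hat\theta+s(\theta'-\hat\theta)$. The divergence $D(P_{\theta(s)}\|P_{\hat\theta})$ is nondecreasing for $s\ge0$, since its derivative is $s$ times the variance of $(\theta'-\hat\theta)\cdot x$ under $P_{\theta(s)}$.

If the conclusion fails, take the first $s\le1$ at which some ratio has grown by $\xi$, and call its value $r\le2$. Lemma 4 applies to $\theta(s)$ and $\hat\theta$, with $\Delta=\ln(r/(r-\xi))\ge\xi/r$ and $\xi/r\le1$. Its left side is at least $\xi^2/r\ge\xi^2/2$. This contradicts the assumed bound on the divergence. □

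Now assume the hypotheses of Theorem 2, and put
$$\eta=\sqrt{\ln(N/M)}\;m\,w_{\max}/\sigma.$$
For large $C$, this is small and $M\eta^4\ge\max\{\sigma,\ m\ln(M+1)\}$.

**Lemma 6.** *If $P[\Pi_t]=P_\theta$, then with probability $1-e^{-\Omega(\sigma)}$ there is $\alpha\ge1/4$ such that*
$$D\big(P[\Pi_{t+1}]\,\big\|\,P_{\theta-\rho\alpha w/\sigma}\big)=O(\eta^4).$$

*Proof.* Let $\sigma s$ be the $(M+1)$st smallest noisy value. Since $0\le w(x)/\sigma\le0.1$, Chernoff bounds give $-2\sqrt{\ln(N/M)}\le s\le1$ with probability $1-e^{-\Omega(M)}$. Condition on such an $s$.

In random order, the elite samples are then independent with law
$$Q(x)\propto P_\theta(x)\,\Phi(s-w(x)/\sigma),$$
where $\Phi$ is the standard normal distribution function. Put $\alpha=\Phi'(s)/\Phi(s)$. Then $1/4\le\alpha\le|s|+1$, so $\alpha w(x)/\sigma=O(\eta)$. Define
$$\tilde P=P_{\theta-\alpha w/\sigma},\qquad \hat P=P_{\theta-\rho\alpha w/\sigma},\qquad V=(1-\rho)P_\theta+\rho\tilde P.$$
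Taylor expansion, with $|(\ln\Phi)''|\le1$, gives uniformly on $S$
$$Q/\tilde P=1+O(\eta^2),\qquad V/\hat P=1+O(\eta^2).\tag{7}$$

We next use the method of types [23]. At most $\exp(M\,\mathrm{Ent}(P[y]))$ sequences in $S^M$ have mean $y$. Indeed, each entry of a uniformly chosen such sequence has mean $y$, and entropy is subadditive. Hence $M$ independent samples from $\tilde P$ have mean $y$ with probability at most $\exp(-MD(P[y]\|\tilde P))$. There are at most $(M+1)^m$ possible means.

By (7), $\sum_xQ(x)^2/\tilde P(x)=1+O(\eta^4)$. The Cauchy–Schwarz inequality now gives
$$\mathbf P\big(D(P[W_t]\|\tilde P)>C_1\eta^4\big)^2\le e^{O(M\eta^4)}(M+1)^me^{-C_1M\eta^4}\le e^{-2\sigma}$$
for a large absolute constant $C_1$.

Assume $D(P[W_t]\|\tilde P)\le C_1\eta^4$. The mixture $V'=(1-\rho)P_\theta+\rho P[W_t]$ has mean $\Pi_{t+1}$. Convexity gives $D(V'\|V)=O(\eta^4)$, and Pinsker's inequality gives $\|V'-V\|_1=O(\eta^2)$. Finally,
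$$D(V'\|\hat P)=D(V'\|V)+D(V\|\hat P)+\sum_x(V'(x)-V(x))\ln\frac{V(x)}{\hat P(x)}.$$
By (7) each of the three terms is $O(\eta^4)$. Now apply (1). □

*Proof of Theorem 2.* First let $\rho<1$. Then $\Pi_t$ stays in the relative interior, so $P[\Pi_t]=P_{\theta_t}$ with $\theta_0=0$. Put
$$T=\lceil4\sigma\ln(4m^2)/\rho\rceil,\qquad \xi=C_2m^4\eta^2,$$
where $C_2$ is a large absolute constant. For large $C$ we have $T\xi\le1/(4m^2)$ and $T=O(\sigma^2)$. With probability $1-e^{-\Omega(\sigma)}$, the conclusion of Lemma 6 holds for all $t<T$.

Let $B$ be any optimal base and $(e,f)$ any of its exchanges. Then $w_e\ge w_f$. Passing from $\theta_t$ to $\hat\theta=\theta_t-\rho\alpha w/\sigma$ multiplies the ratio by at most $\exp(-\rho(w_e-w_f)/(4\sigma))$. Induction with Lemma 5 therefore gives
$$r_{ef}(\theta_t)\le\exp\big(-\rho t(w_e-w_f)/(4\sigma)\big)+t\xi\qquad(t\le T).$$
This holds simultaneously for all optimal bases. In particular, $r_{ef}(\theta_T)\le1/(2m^2)$ whenever $w_e>w_f$.

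Let $X$ be a non-optimal base, and let $B$ be an optimal base nearest to $X$. Take $e,f$ as in (M2). If $w_e=w_f$, then $B+e-f$ would be a nearer optimal base. Thus $w_e>w_f$, and
$$P_{\theta_T}(X)\le P_{\theta_T}(X-e+f)/(2m^2).$$
Each base occurs on the right for at most $m^2$ choices of $X$. So the non-optimal bases have total probability at most $1/2$, and iteration $T$ samples an optimum with probability at least $1-2^{-N}$.

After doubling $C$, the hypotheses for $\rho=1$ allow us to apply this result to all $\rho\in[1/2,1)$, with a common bound on $T$. The law of finitely many iterations is continuous in $\rho$, because $P[\Pi]$ is continuous in $\Pi$. Letting $\rho\uparrow1$ completes the proof. ∎

### The proof of Theorem 3

We combine the exchange argument of [7] with the fact that the model has mean exactly $\Pi_t$.

*Proof of Theorem 3.* Put $g(x)=w(x)-\mathrm{OPT}$. Call a sample *plain* if no bit is chosen for flipping. This has probability at least $3/4$ and is independent of the base drawn. Each prescribed exchange is performed with probability at least $q=3/(64m^2)$. By (M3), the gains of the improving exchanges of a base $X'$ sum to at least $g(X')$.

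Let $X,X'$ be independent draws from $P[\Pi_t]$, and let $Y$ be $X'$ after the flips. If $w(X)\ge w(X')$, then counting the plain outcome and the improving exchanges gives
$$\mathbf E\big[(w(X)-w(Y))^+\mid X,X'\big]\ge q\big(w(X)-w(X')+g(X')\big)=q\,g(X).$$
By symmetry, $\mathbf E[g(X)\mathbf 1\{w(X)\ge w(X')\}]\ge g(\Pi_t)/2$. Hence
$$\mathbf E\min\{g(X),g(Y)\}\le(1-q/2)\,g(\Pi_t).\tag{8}$$

Reserve the last $\lfloor N/8\rfloor$ samples. By Hoeffding's inequality, with probability at least $1-e^{-N/21}$ at least $M$ of the others are plain. On this event, take the first $M$ plain samples and pair $\min\{M,\lfloor N/8\rfloor\}\ge M/8$ of them with distinct reserved samples.

The elite weighs no more than the better members of the pairs together with the unpaired plain samples. By (8), conditionally on this event and on the past,
$$\mathbf E\,g(W_t)\le(1-q/16)\,g(\Pi_t),\qquad \mathbf E\,g(\Pi_{t+1})\le\big(1-\rho/(400m^2)\big)\,g(\Pi_t).$$

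We have $g(\Pi_0)\le m\,w_{\max}$. For integer weights, a plain sample in iteration $T$ is non-optimal with probability at most $g(\Pi_T)$. Iterating the contraction and adding the failure probabilities of the $T+1$ iterations gives the stated bound.

For real weights we use weight reduction as in [9]. The algorithm and the set of optima depend only on the signs of $w\cdot v$ for $v\in\{-1,0,1\}^m$. Consider the polyhedron of vectors $u$ with $u\cdot v\ge1$ whenever $w\cdot v>0$, and $u\cdot v=0$ whenever $w\cdot v=0$. It contains a positive multiple of $w$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of this vertex has integer entries of absolute value at most $m!$. These weights produce the same run. ∎
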